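# Localized and Distributed $\mathcal H_2$ Control with Correlated Disturbances and Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang and Anderson solved the infinite-horizon localized $\mathcal H_2$ problem for state feedback and uncorrelated disturbances, under a rank condition on the boundary actuators. We remove all three restrictions. For positive definite weights and noise covariance, and any sparsity and delay pattern that is eventually constant in time, we characterize feasibility and obtain the optimum from one Riccati equation. We then determine how well the problem can be solved from local data. For feasible state feedback problems with covariance $I\preceq\Sigma\preceq\kappa I$, the best worst-case cost ratio attainable from $k$ hops of the correlation graph is exactly $\coth^2((k+1)\theta)$, where $e^\theta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. For output feedback, no design rule of finite range that always keeps the prescribed localization radius has a bounded ratio. If a state feedback design and an observer of radius $d_0$ exist, enlarging the radius by $2d_0+2$ makes the excess cost of a local rule exponentially small, at a rate set by their norms and the problem data.

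## I. Introduction

Controllers for large networks must work with limited communication, and they are often required to keep each disturbance near its point of entry. Sparsity constraints on the controller have a convex reformulation under quadratic invariance [1], but this condition excludes sparse controllers for strongly connected plants. System Level Synthesis (SLS) [2], [3] constrains the closed-loop maps instead, which makes both requirements convex. Two questions remain: (1) *Exact synthesis*: can the infinite-dimensional program be solved without a finite impulse response (FIR) approximation? (2) *Local synthesis*: can each part of the controller be computed from nearby model data?

Yu, Wang and Anderson [4] answered both questions for state feedback with identity noise covariance. They assume that the input matrix has full row rank on the boundary of every localized region. Kjellqvist and Yu [5] added communication delays, again by solving the boundary equations for the input, and gave a suboptimal output feedback design. Jensen and Bamieh [6] obtained model matching formulations from an explicit parameterization of closed loops. In the FIR setting, [7] treats block diagonal covariances by separation and output feedback by ADMM. Recently, Zhou and Matias [8] bounded the gap between localized and centralized state feedback as the regions grow, for identity covariance. Our benchmark is the optimum for a *prescribed* pattern.

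In this work we extend the main theorem of [4] in three ways.

1. We solve the problem exactly with no rank condition, for any positive definite covariance, with delays, and for state or output feedback (Theorem 3). This includes the output feedback problem posed in [5]. The Riccati equation is global in general, but its order is linear in the network size when the regions are bounded.
2. For state feedback with correlated disturbances, we give a local rule with cost ratio at most $\coth^2((k+1)\theta)$ on every feasible problem (Theorem 5). No rule with the same information has a better guarantee (Theorem 8). A truncated version has sub-controllers of small order (Theorem 6).
3. For output feedback, local synthesis at the prescribed radius can be arbitrarily poor, even with uncorrelated noise (Theorem 9). An additive increase of the radius removes this obstruction (Theorem 7).

The first result combines classical tools: vectorization [1], controlled invariant subspaces [9] and Riccati theory [10]. For the others we borrow Chebyshev iteration [11], the competitive ratio of a design rule with limited model information [12], and the use of paths in lower bounds for distributed optimization [13]. To our knowledge, the exact ratio and the two results on local output feedback synthesis are new.

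*Notation.* Bold letters denote sequences, and a transfer matrix $\mathbf G=\sum_{t\ge0}z^{-t}G[t]$ is identified with its impulse response. Its $j$th column is $\mathbf G^j$. The stable proper real rational transfer matrices form $\mathcal{RH}_\infty\subset\ell_2$. A matrix is Schur if its eigenvalues lie in the open unit disc. A semicolon stacks blocks vertically.

## II. The Localized and Distributed $\mathcal H_2$ Problem

We consider the network
$$x[t]=Ax[t-1]+Bu[t-1]+w[t],\qquad y[t]=Cx[t]+v[t],\tag{1}$$
with $N_x$ states. Each scalar signal belongs to one of $N$ subsystems. Under *state feedback*, $\mathbf u=\mathbf K\mathbf x$ and the noise is $w$. Under *output feedback*, $\mathbf u=\mathbf K\mathbf y$ and the noise is $(w,v)$. The noise is white in time, with mean zero and covariance $\Sigma\succ0$. The closed-loop map (CLM) from the noise to $(x,u)$ is denoted by $\mathbf\Phi$.

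### A. Localization and Distributed Implementation

**Definition 1 (Pattern).** A pattern is a sequence of spaces $\mathcal S_t$, each consisting of the matrices that vanish outside a prescribed set of *free* entries, such that $\mathcal S_t=\mathcal S_\tau$ for all $t\ge\tau$, for some finite $\tau$.

The state rows of a pattern specify localization, and the input rows specify which actuators may respond. The constraints of [4] have $\tau=0$. The delay constraints of [5] have $\tau>0$.

**Example 1.** Omitting the additive disturbances, let
$$x_1[t+1]=0,\quad x_2[t+1]=x_1[t]+u[t],\quad x_3[t+1]=x_1[t],\quad x_4[t+1]=x_2[t]+x_3[t].$$
Require that $w_1$ never reach $x_4$. This boundary state has no actuator, so Assumption 1 of [4] fails. Nevertheless, answering a unit impulse in $w_1$ with $u[0]=-2$ gives $x_2[1]+x_3[1]=0$ and contains it. The rank condition is therefore not necessary for localization.

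### B. Problem Statement

Let $D=\operatorname{diag}(Q,R)\succ0$. The steady-state mean of $x^TQx+u^TRu$ is
$$J(\mathbf\Phi)=\sum_{t\ge0}\operatorname{tr}\big(\Phi[t]^TD\,\Phi[t]\,\Sigma\big).$$
Over proper rational controllers, we study
$$\underset{\mathbf K}{\text{minimize}}\ \ J(\mathbf\Phi)\quad\text{subject to}\quad\mathbf K\text{ internally stabilizing},\quad\Phi[t]\in\mathcal S_t\ \ \forall t.\tag{P0}$$
Its optimal value is $J^*$.

### C. Local Synthesis

A *design rule* returns a feasible CLM for each feasible instance. For state feedback, the *correlation graph* joins the indices $i\neq j$ when $\Sigma(i,j)\ne0$. The *local data* of $j$ consist of column $j$ of the pattern, together with the columns of $[A\ B]$ and $D$ indexed by its free rows.

**Definition 2 ($k$-local Rule).** Let $\mathcal B_k(j)$ be the ball of radius $k$ about $j$ in the correlation graph. A state feedback rule is $k$-local if $\mathbf\Phi^j$ depends only on the local data of the indices in $\mathcal B_k(j)$ and on the principal submatrix of $\Sigma$ on $\mathcal B_k(j)$.

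A rule may use known spectral bounds on $\Sigma$. Column-wise synthesis as in [4] is $0$-local.

## III. Preliminaries on System Level Synthesis

Put
$$Z_L=\begin{bmatrix}I-z^{-1}A&-z^{-1}B\end{bmatrix},\qquad Z_R=\begin{bmatrix}I-z^{-1}A\\-C\end{bmatrix}.$$
We state the SLS parameterization in the time convention of (1), in which the responses to $w$ are $z$ times those of [2].

**Theorem 1 ([2]).** *Under state feedback, $\mathbf\Phi=[\mathbf\Phi_x;\mathbf\Phi_u]$ is achieved by an internally stabilizing controller if and only if $\mathbf\Phi\in\mathcal{RH}_\infty$ and $Z_L\mathbf\Phi=I$. An internally stabilizing implementation is*
$$\hat{\mathbf w}=\mathbf x-(\mathbf\Phi_x-I)\hat{\mathbf w},\qquad\mathbf u=\mathbf\Phi_u\hat{\mathbf w}.\tag{2}$$
*Under output feedback, the corresponding conditions are*
$$\mathbf\Phi=\begin{bmatrix}\mathbf\Phi_{xx}&\mathbf\Phi_{xy}\\\mathbf\Phi_{ux}&\mathbf\Phi_{uy}\end{bmatrix}\in\mathcal{RH}_\infty,\qquad Z_L\mathbf\Phi=[I\ \ 0],\qquad\mathbf\Phi Z_R=[I;0],\tag{3}$$
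*and the implementation is $\boldsymbol\chi=(I-\mathbf\Phi_{xx})\boldsymbol\chi-\mathbf\Phi_{xy}\mathbf y$, $\mathbf u=\mathbf\Phi_{ux}\boldsymbol\chi+\mathbf\Phi_{uy}\mathbf y$.*

Both implementations communicate only along the free entries of the pattern.

## IV. Main Results

We first solve (P0) exactly. We then use the resulting parameterization for local state feedback synthesis and describe its implementation. Local output feedback synthesis is treated last.

### A. Exact Synthesis of CLMs

#### Step 1: Descriptor Form

Give the coefficients $\phi=\Phi[t]$ the Euclidean norm $|\phi|^2=\operatorname{tr}(\phi^TD\phi\Sigma)$. For state feedback define
$$E\phi=[I\ \ 0]\phi,\qquad F\phi=[A\ \ B]\phi,\qquad b=I.$$
For output feedback define the pairs
$$E\phi=\big([I\ \ 0]\phi,\ \phi[I;-C]\big),\quad F\phi=\big([A\ \ B]\phi,\ \phi[A;0]\big),\quad b=\big([I\ \ 0],[I;0]\big).$$
Matching powers of $z^{-1}$ in Theorem 1, and relaxing $\mathcal{RH}_\infty$ to $\ell_2$, gives
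$$\min_{\boldsymbol\phi\in\ell_2}\sum_{t\ge0}|\phi[t]|^2\quad\text{s.t.}\quad\phi[t]\in\mathcal S_t,\quad E\phi[0]=b,\quad E\phi[t+1]=F\phi[t].\tag{P1}$$
The next two steps apply to any finite-dimensional problem data of this form.

#### Step 2: States That Can Be Contained

Define
$$\mathcal W_0=E\mathcal S_\tau,\qquad\mathcal W_{i+1}=E\{\phi\in\mathcal S_\tau:F\phi\in\mathcal W_i\}.$$
These subspaces decrease, so they reach a limit $\mathcal W$ within $\dim\mathcal S_\tau$ steps. By induction on $i$, every feasible sequence has $\xi[t]:=E\phi[t]\in\mathcal W$ for all $t\ge\tau$. For these times, $\phi[t]$ therefore lies in
$$\mathcal R=\{\phi\in\mathcal S_\tau:F\phi\in\mathcal W\},\qquad\text{and}\quad E\mathcal R=\mathcal W.$$

For $\xi\in\mathcal W$, let $G_1\xi$ be the element of $\mathcal R$ of least norm with $EG_1\xi=\xi$. Let the columns of $G_2$ be an orthonormal basis of $\mathcal R\cap\ker E$. From time $\tau$ onward, the constraints and the stage cost become
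$$\phi[t]=G_1\xi[t]+G_2\nu[t],\quad\xi[t+1]=FG_1\xi[t]+FG_2\nu[t],\quad|\phi|^2=|G_1\xi|^2+\nu^T\nu,$$
with $\nu$ free. The state weight is positive definite because $G_1$ is injective.

Let $\mathcal V\subseteq\mathcal W$ be the sum of the reachable subspace of $(FG_1,FG_2)$ and the stable spectral subspace of $FG_1$. The dynamics induced on $\mathcal W/\mathcal V$ are autonomous and have no eigenvalue in the open unit disc. Hence every $\ell_2$ trajectory lies in $\mathcal V$, and $FG_1\xi\in\mathcal V$ holds if and only if $\xi\in\mathcal V$.

In a basis of $\mathcal V$, the restricted pair $(\hat A,\hat B)$ is stabilizable and its state weight is $\hat Q\succ0$. By standard LQR theory [10], the equation
$$X=\hat Q+\hat A^TX\hat A-\hat A^TX\hat B(I+\hat B^TX\hat B)^{-1}\hat B^TX\hat A\tag{4}$$
has a solution $X\succ0$ whose closed-loop matrix is Schur. We write $X(\xi)$ for the associated quadratic form. Spaces of dimension zero are allowed throughout.

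**Example 2.** For the first column in Example 1, $\mathcal V=\mathcal W=\{x:x_4=0,\ x_2+x_3=0\}$. Localization restricts the states inside the region as well as those on its boundary.

#### Step 3: Parameterization of Feasible CLMs

Set $\mathcal V_t=\mathcal V$ and $X_t=X$ for $t>\tau$. For $t=\tau,\dots,0$ define
$$\mathcal R_t=\{\phi\in\mathcal S_t:F\phi\in\mathcal V_{t+1}\},\qquad\mathcal V_t=E\mathcal R_t,\qquad q_t(\phi)=|\phi|^2+X_{t+1}(F\phi).$$
For $\xi\in\mathcal V_t$, let $K_t\xi$ minimize $q_t$ over $\{\phi\in\mathcal R_t:E\phi=\xi\}$, and put $X_t(\xi)=q_t(K_t\xi)$. Let the columns of $L_t$ be a $q_t$-orthonormal basis of $\mathcal R_t\cap\ker E$.

By Step 2, $\mathcal R_\tau=G_1\mathcal V+\operatorname{range}G_2$. The step at $t=\tau$ is thus the Bellman equation (4). It gives $\mathcal V_\tau=\mathcal V$ and $X_\tau=X$, and $FK_\tau$ is Schur on $\mathcal V$. For $t>\tau$ we reuse $\mathcal R_\tau$, $K_\tau$ and $L_\tau$.

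**Lemma 2.** *(P1) is feasible if and only if $b\in\mathcal V_0$. Its feasible sequences are then exactly those generated by*
$$\xi[0]=b,\qquad\phi[t]=K_t\xi[t]+L_tr[t],\qquad\xi[t+1]=F\phi[t],\qquad\mathbf r\in\ell_2,\tag{5}$$
*and the cost of (5) is $X_0(b)+\|\mathbf r\|^2$.*

*Proof.* A feasible sequence has $E\phi[t]\in\mathcal V$ for $t\ge\tau$. Backward induction gives $\phi[t]\in\mathcal R_t$ for all $t$, and so $b\in\mathcal V_0$. The $q_t$-orthogonal decomposition of $\phi[t]$ has the form (5), with
$$|\phi[t]|^2+X_{t+1}(\xi[t+1])=X_t(\xi[t])+r[t]^Tr[t].\tag{6}$$
Since $\xi[t]\to0$, summing (6) proves the cost formula and shows that $\mathbf r\in\ell_2$. Conversely, if $b\in\mathcal V_0$, then (5) satisfies the constraints. It lies in $\ell_2$ because $FK_\tau$ is Schur. ∎

**Theorem 3.** *Consider state or output feedback, with any pattern and any $D,\Sigma\succ0$.*

*(a) (P0) is feasible if and only if $b\in\mathcal V_0$. In that case $J^*=X_0(b)$, and the unique optimal CLM $\mathbf\Phi^*$ is (5) with $\mathbf r=0$. The order of (4) is at most the number of free entries of $\mathcal S_\tau$.*

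*(b) For state feedback with diagonal $\Sigma$, the construction can be applied to each column separately, using its local data. The equation for column $j$ has order $n_j$ at most the number of its free state rows in $\mathcal S_\tau$.*

*Proof.* (P1) is a relaxation of (P0). By Lemma 2, its unique minimizer has $\mathbf r=0$, so that $\phi[t]=K_\tau(FK_\tau)^{t-\tau}\xi[\tau]$ for $t\ge\tau$. This sequence belongs to $\mathcal{RH}_\infty$ and is feasible for (P0) by Theorem 1. The order bound follows from $\mathcal V\subseteq E\mathcal S_\tau$.

In (b), the constraints and the cost separate by columns. Up to the factor $\Sigma(j,j)$, column $j$ solves (P1) with $|\phi|^2=\phi^TD\phi$ and $b$ the $j$th unit vector. ∎

### B. Local Synthesis under Correlated Disturbances

Consider a feasible state feedback problem, scaled so that $I\preceq\Sigma\preceq\kappa I$ with $\kappa>1$. Define
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad\cosh\theta=\frac{\kappa+1}{\kappa-1},\quad\sinh\theta=\frac{2\sqrt\kappa}{\kappa-1}.$$
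The cost now couples the columns, but the constraints still separate. In Sections IV-B and IV-C, Steps 2 and 3 are applied to single columns, with $|\phi|^2=\phi^TD\phi$.

#### Step 4: A Local Projection

Use the inner product $\langle\mathbf G,\mathbf G'\rangle=\sum_t\operatorname{tr}(G[t]^TDG'[t])$, so that $J(\mathbf\Phi)=\langle\mathbf\Phi,\mathbf\Phi\Sigma\rangle$. Let $\mathbf\Phi_0$ be the optimum for identity covariance. By (5), the feasible $j$th columns are $\mathbf\Phi_0^j+\Lambda_j\mathbf r_j$ for a linear map $\Lambda_j$. The cost formula of Lemma 2 shows that $\Lambda_j$ is an isometry whose range is orthogonal to $\mathbf\Phi_0^j$. The orthogonal projection $P$ onto the feasible directions therefore acts on column $j$ as $\Lambda_j\Lambda_j^*$.

Write $A_t=FK_t$ and $B_t=FL_t$ in bases of the spaces $\mathcal V_t$, suppressing $j$. Summation by parts in (5) gives
$$(\Lambda_j^*\mathbf g)[t]=B_t^Tp[t+1]+L_t^TDg[t],\qquad p[t]=A_t^Tp[t+1]+K_t^TDg[t],\quad\mathbf p\in\ell_2.\tag{7}$$
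Suppose that $g[t]=C_0M^{t-T}g_0$ for $t\ge T\ge\tau$, with $M$ Schur. Then $p[t]=YM^{t-T}g_0$ for $t\ge T$, where $Y$ is the unique solution of the Stein equation
$$Y=A_\tau^TYM+K_\tau^TDC_0.\tag{8}$$
Thus $P$ preserves $\mathcal{RH}_\infty$, and its action on column $j$ uses only the local data of $j$.

#### Step 5: Iteration

For $k\ge0$ set
$$\mathbf\Phi_{k+1}=\omega_k\Big(\mathbf\Phi_k-\frac2{\kappa+1}P(\mathbf\Phi_k\Sigma)\Big)+(1-\omega_k)\mathbf\Phi_{k-1},\qquad\omega_k=\frac{2\cosh\theta\,\sinh((k+1)\theta)}{\sinh((k+2)\theta)}.\tag{9}$$
Since $\omega_0=1$, no $\mathbf\Phi_{-1}$ is needed. These weights come from Chebyshev polynomials of the second kind. The next lemma shows why this choice suits an error measured relative to $J^*$. Its case $k=0$ is a form of the Kantorovich inequality.

**Lemma 4.** *Let $S$ be self-adjoint on a real Hilbert space, with $I\preceq S\preceq\kappa I$. Let $P$ be the orthogonal projection onto a closed subspace $\mathcal T$, and let $\phi_0\perp\mathcal T$. Generate $\phi_k$ by (9), with $S$ in place of multiplication by $\Sigma$. Then $\phi_k\in\phi_0+\mathcal T$ and*
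$$\langle\phi_k,S\phi_k\rangle\le\coth^2((k+1)\theta)\min_{\phi\in\phi_0+\mathcal T}\langle\phi,S\phi\rangle.$$

*Proof.* The iteration preserves $\phi_0+\mathcal T$. Let $\phi_*$ be the minimizer and $m$ the minimum, so that $PS\phi_*=0$. The operator $H=PS|_{\mathcal T}$ is self-adjoint, with spectrum in $[1,\kappa]$. The errors $e_k=\phi_k-\phi_*$ satisfy
$$e_0=-P\phi_*,\qquad\delta:=\langle\phi_k,S\phi_k\rangle-m=\langle e_k,He_k\rangle.$$

Define $U_{-1}=0$, $U_0=1$ and $U_{k+1}(s)=2sU_k(s)-U_{k-1}(s)$. Then $U_k(\cosh\theta)=\sinh((k+1)\theta)/\sinh\theta$, and $(1-s^2)U_k(s)^2\le1$ on $[-1,1]$. Since $PS\phi_k=He_k$, comparing this recurrence with (9) gives $e_k=\pi(H)e_0$, where
$$\pi(\lambda)=\frac{U_k(s(\lambda))}{U_k(\cosh\theta)},\qquad s(\lambda)=\frac{\kappa+1-2\lambda}{\kappa-1}.$$
The identity $(\lambda-1)(\kappa-\lambda)/\kappa=(1-s(\lambda)^2)/\sinh^2\theta$ yields
$$\frac{(\lambda-1)(\kappa-\lambda)}\kappa\,\pi(\lambda)^2\le\frac1{\sinh^2((k+1)\theta)},\qquad\lambda\in[1,\kappa].\tag{10}$$

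Put $f=\pi(H)^2e_0\in\mathcal T$. Because $\langle Sf,\phi_*\rangle=0$,
$$\delta=\langle Hf,e_0\rangle=-\langle Hf,\phi_*\rangle=\langle Sf-Hf,\phi_*\rangle.$$
Apply the Cauchy–Schwarz inequality, and then $\kappa S^{-1}\preceq(1+\kappa)I-S$:
$$\begin{aligned}\delta^2&\le m\,\langle Sf-Hf,\ S^{-1}(Sf-Hf)\rangle\\&=m\,\big(\langle Hf,S^{-1}Hf\rangle-\langle f,Hf\rangle\big)\\&\le\frac m\kappa\,\langle f,\ H(H-I)(\kappa I-H)f\rangle.\end{aligned}$$
Since $f=\pi(H)e_k$, inequality (10) and the spectral theorem bound the last expression by $m\delta/\sinh^2((k+1)\theta)$. Hence $\delta\le m/\sinh^2((k+1)\theta)$, which is the claim. ∎

**Theorem 5.** *For every feasible state feedback instance of (P0) with $I\preceq\Sigma\preceq\kappa I$, the iterate $\mathbf\Phi_k$ is a feasible CLM, is given by a $k$-local rule, and satisfies*
$$J(\mathbf\Phi_k)\le\coth^2((k+1)\theta)\,J^*.\tag{11}$$

*Proof.* Right multiplication by $\Sigma$ is self-adjoint and has spectrum in $[1,\kappa]$. The minimum over the feasible $\ell_2$ sequences is $J^*$ by the proof of Theorem 3, so Lemma 4 gives (11). The iterates satisfy the constraints of (P1) and lie in $\mathcal{RH}_\infty$ by Step 4. Finally, column $j$ of (9) involves only column $j$ and its neighbors in the correlation graph. Locality follows by induction. ∎

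The ratio in (11) does not depend on the plant, the weights, the pattern or the network size. Every iterate is stabilizing and exactly localized, so the iteration may be stopped at any time.

### C. Controller Realization & Implementation

The order of $\mathbf\Phi_k^j$ can grow with the size of $\mathcal B_k(j)$. To prevent this, fix $T\ge\max(\tau,1)$ and require $r_j[t]=0$ for $t\ge T$. In (9), this replaces $\Lambda_j\Lambda_j^*$ by $\Lambda_j1_{[0,T)}\Lambda_j^*$. Call the resulting iterates $\mathbf\Phi_{k,T}$. Their columns have the infinite tails
$$\Phi^j[t]=K_\tau^j(A_\tau^j)^{t-T}\xi_j[T],\qquad t\ge T.\tag{12}$$
Unlike an FIR constraint, this restriction never destroys feasibility, because $\mathbf\Phi_0$ satisfies it.

Following the column-wise architecture of [4], we assign to column $j$ the stable sub-controller
$$\zeta_j[t+1]=A^j_\tau\zeta_j[t]+\xi_j[T]\hat w_j[t-T+1],\qquad o_j[t]=K_\tau^j\zeta_j[t]+\sum_{s=1}^{T-1}\Phi^j[s]\hat w_j[t-s].$$
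By (12), it realizes $\mathbf\Phi^j-\Phi^j[0]$. Controller (2) is then
$$\hat w[t]=x[t]-\sum_j[I\ \ 0]o_j[t],\qquad u[t]=\Phi_u[0]\hat w[t]+\sum_j[0\ \ I]o_j[t].$$

Choose $\gamma\ge1$ such that $X^j(E\phi)\le\gamma|\phi|^2$ for all $j$ and all $\phi\in\mathcal R^j_\tau$. Each of these conditions involves only local data.

**Theorem 6.** *Under the hypotheses of Theorem 5, $\mathbf\Phi_{k,T}$ is feasible and $k$-local. Its $j$th sub-controller has at most $n_j+T$ states, and*
$$J(\mathbf\Phi_{k,T})\le\coth^2((k+1)\theta)\left(1+(\kappa-1)\Big(1-\frac1{\kappa\gamma}\Big)^{T-\tau}\right)J^*.$$

*Proof.* Feasibility and locality follow as in Theorem 5, and the order follows from the realization above. By Lemma 4, it remains to bound the minimum of $J$ over the restricted set.

Let $c_t$ be the cost incurred by $\mathbf\Phi^*$ from time $t\ge\tau$ onward, and write its columns in the form (5). Setting all $r_j[s]$ to zero for $s\ge t$ gives a feasible CLM with the same coefficients before time $t$. Let $\tilde c_t$ be its cost from time $t$ onward. Optimality of $\mathbf\Phi^*$, identity (6) and $I\preceq\Sigma\preceq\kappa I$ give
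$$c_t\le\tilde c_t\le\kappa\sum_jX^j(\xi_j[t])\le\kappa\gamma\,(c_t-c_{t+1}).$$
Therefore $c_T\le(1-1/(\kappa\gamma))^{T-\tau}J^*$. Summing (6) also gives $\sum_jX^j(\xi_j[T])\le c_T$, so $\tilde c_T\le\kappa c_T$. The restricted minimum is thus at most $J^*+(\kappa-1)c_T$. ∎

**Remark 1.** By (8) and (12), the terminal values $p[T]$ in (7) require one Stein equation per nonzero entry of $\Sigma$, each solved once. An iteration then consists of one backward and one forward pass of length $T$ per column. Suppose that $\tau$, $\kappa$, $\gamma$, the size of the local data and the degree of the correlation graph are bounded. A ratio of $1+\varepsilon$ then takes $O(N_x)$ matrix problems of bounded size and $O(N_x\log^2(1/\varepsilon))$ further arithmetic operations. Each sub-controller has $O(\log(1/\varepsilon))$ states.

### D. Local Synthesis for Output Feedback

The constraints (3) couple both rows and columns, so we now measure distance in a graph on the subsystems. A matrix has *radius* $d$ if its blocks vanish between subsystems more than $d$ hops apart. Assume that $A,B,C,D,\Sigma$ have radius 1, and scale so that $D,\Sigma\succeq I$. Let $J_d^*$ be the value of (P0) when the pattern is radius $d$ at all times. A rule has *range* $k$ if the columns of $\mathbf\Phi$ belonging to each subsystem depend only on the graph and the data within $k$ hops of it.

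Let $\mathbf\Psi,\mathbf\Gamma\in\mathcal{RH}_\infty$ have radius $d_0$ and satisfy
$$Z_L\mathbf\Psi=I,\qquad\mathbf\Gamma Z_R=I.$$
They describe a localized state feedback design and a localized observer. If radius $d$ is feasible, they exist for some $d_0\le d$, since the first block column and first block row of a feasible CLM qualify. Each column of $\mathbf\Psi$ and each row of $\mathbf\Gamma$ obeys constraints of the form (P1). We compute them by Lemma 2 from data within $d_0+1$ hops.

Define
$$\mathbf\Phi_s=\mathbf\Psi[I\ \ 0]+[I;0]\mathbf\Gamma-\mathbf\Psi(I-z^{-1}A)\mathbf\Gamma,\qquad\Pi\mathbf Y=(I-\mathbf\Psi Z_L)\mathbf Y(I-Z_R\mathbf\Gamma).$$
Here $\mathbf\Phi_s$ is the separation design used in [5]. Direct multiplication, using $Z_L[I;0]=[I\ \ 0]Z_R=I-z^{-1}A$, gives two facts:

- For every $\mathbf Y\in\mathcal{RH}_\infty$, the map $\mathbf\Phi_s+\Pi\mathbf Y$ satisfies (3).
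- If $\mathbf Y$ satisfies (3), then $\mathbf\Phi_s+\Pi\mathbf Y=\mathbf Y$.

The map $\mathbf Y\mapsto\mathbf\Phi_s+\Pi\mathbf Y$ thus repairs an arbitrary response, much as truncated state feedback responses are repaired in [8]. The repaired cost alone need not be strongly convex in $\mathbf Y$. We add the cost of the repair and minimize
$$\mathcal J(\mathbf Y)=J(\mathbf\Phi_s+\Pi\mathbf Y)+J(\mathbf Y-\mathbf\Phi_s-\Pi\mathbf Y)$$
over the $\ell_2$ sequences of radius $d$. Let $\beta$ be a known bound such that
$$\beta\ge(1+g)\sqrt{\|D\|\,\|\Sigma\|},\qquad g=\|I-\mathbf\Psi Z_L\|_\infty\|I-Z_R\mathbf\Gamma\|_\infty.$$

**Theorem 7.** *In this setting, suppose that radius $d$ is feasible. For each $k\ge0$, a rule of range $d+O((k+1)(d_0+1))$ produces a CLM $\mathbf\Phi$ that satisfies (3), has radius $d+2d_0+2$, and obeys*
$$J(\mathbf\Phi)\le\big(1+8\beta^2e^{-2k/\beta}\big)J_d^*.$$

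*Proof.* Use the unweighted $\ell_2$ norm, in which $\|\Pi\|\le g$. The quadratic part of $\mathcal J$ satisfies
$$\tfrac12\|\mathbf Y\|^2\le J(\Pi\mathbf Y)+J((I-\Pi)\mathbf Y)\le2\beta^2\|\mathbf Y\|^2.$$
For a quadratic whose spectral bounds have ratio $c$, $k$ steps of the classical Chebyshev iteration multiply the objective gap by at most $4((\sqrt c-1)/(\sqrt c+1))^{2k}$ [11]. With $c=4\beta^2$ and $\mathbf Y_0=0$, this gives
$$\mathcal J(\mathbf Y_k)\le\min\mathcal J+4e^{-2k/\beta}\mathcal J(0).$$

Let $\mathbf\Phi^*$ be the optimum of radius $d$. By the second fact, $\min\mathcal J\le\mathcal J(\mathbf\Phi^*)=J_d^*$ and $\mathbf\Phi_s=(I-\Pi)\mathbf\Phi^*$. Hence $\mathcal J(0)=2J(\mathbf\Phi_s)\le2\beta^2J_d^*$. The map $\mathbf\Phi=\mathbf\Phi_s+\Pi\mathbf Y_k$ has the stated radius, and $J(\mathbf\Phi)\le\mathcal J(\mathbf Y_k)$ gives the stated cost.

A gradient of $\mathcal J$ is formed by a fixed number of multiplications by $\mathbf\Psi,\mathbf\Gamma,Z_L,Z_R,D,\Sigma$ and their adjoints, followed by taking the causal part and deleting the entries beyond radius $d$. The iterates therefore stay in $\mathcal{RH}_\infty$, and the first fact gives (3). A column of the gradient uses columns of $\mathbf Y$ within $2d_0+3$ hops and data within $d+O(d_0+1)$ hops. The range bound follows by induction. ∎

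**Remark 2.** The constant $\beta$ can be chosen independently of $N$ when $d_0$, the degrees, the subsystem dimensions, the entries of the data and the $\mathcal H_\infty$ norms of the entries of $\mathbf\Psi,\mathbf\Gamma$ are uniformly bounded. Indeed, the norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.

## V. Worst-Case Networks

We now test the two local designs on networks that can be solved in closed form.

### A. The State Feedback Ratio Is Optimal

**Theorem 8.** *Fix $\kappa>1$ and $k\ge0$. For every $k$-local rule, the supremum of $J/J^*$ over feasible state feedback instances with $I\preceq\Sigma\preceq\kappa I$ is at least $\coth^2((k+1)\theta)$. This holds even if the rule is also given all of $A$, $B$, $D$ and the pattern.*

*Proof.* Put $n=k+1$ and consider the scalar subsystems
$$x_j[t]=w_j[t]\quad(0\le j\le n),\qquad x_{n+1}[t]=u[t-1]-x_0[t-1]+w_{n+1}[t],$$
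with $Q=\varepsilon I$ and $R=1$. In column $j$ the rows $x_j$ and $u$ are free. For $1\le j\le n$, the row $x_{n+1}$ is also free.

Let $\mu=(\mu_0,\dots,\mu_n)$ be the input responses at time $0$ to $w_0,\dots,w_n$. Localizing $w_0$ forces $\mu_0=1$. Every $\mu$ with $\mu_0=1$ is feasible, with all other input responses set to zero.

Let $W^+$ be the normalized adjacency matrix of the path $0,1,\dots,n$, whose entry on the edge $\{i,i+1\}$ is $(\deg i\cdot\deg(i+1))^{-1/2}$. Obtain $W^-$ by changing the sign on the edge $\{0,1\}$. The two matrices are conjugate by a sign change of coordinate $0$, and both have spectrum in $[-1,1]$. Give $(w_0,\dots,w_n)$ the covariance
$$\Sigma^\pm=\tfrac{\kappa-1}2\big(\cosh\theta\,I-W^\pm\big),$$
whose spectrum lies in $[1,\kappa]$. Let $w_{n+1}$ be uncorrelated with the other disturbances and have unit variance.

With $\eta_i=\mu_i/\sqrt{\deg i}$,
$$\mu^T\Sigma^+\mu=\frac{\kappa-1}2\sum_{i=0}^{n-1}\big(\cosh\theta\,(\eta_i^2+\eta_{i+1}^2)-2\eta_i\eta_{i+1}\big).$$
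For $\eta_0=1$ and $\eta_n=a$, the minimizer solves $\eta_{i-1}+\eta_{i+1}=2\cosh\theta\,\eta_i$ at the interior nodes. It is
$$\eta_i=\frac{\sinh((n-i)\theta)+a\sinh(i\theta)}{\sinh(n\theta)}.$$
Substituting, and using the sign change for $\Sigma^-$, we obtain
$$\min_{\mu_0=1,\ \mu_n=a}\mu^T\Sigma^\pm\mu=\sqrt\kappa\;\frac{(1+a^2)\cosh(n\theta)\mp2a}{\sinh(n\theta)}.\tag{13}$$
The choice $a=\pm1/\cosh(n\theta)$ shows that $J^*\le\sqrt\kappa\tanh(n\theta)+O(\varepsilon)$ in both instances.

The two covariances agree on $\mathcal B_k(n)=\{1,\dots,n\}$, so a $k$-local rule returns the same $\mu_n=a$ for both. For one of the signs, (13) is at least $\sqrt\kappa\coth(n\theta)$. Since $J\ge\mu^T\Sigma^\pm\mu$, letting $\varepsilon\to0$ proves the claim. ∎

Theorems 5 and 8 identify the optimal ratio for every $k$ and $\kappa$. For $\kappa=4$, ignoring the correlation can raise the cost by an amount arbitrarily close to $56.25\%$. The worst-case excess falls to about $5.06\%$ with one hop and $0.55\%$ with two.

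### B. Output Feedback Requires a Larger Radius

**Theorem 9.** *For every $h\ge1$ there is a family of output feedback instances that are feasible at radius 1, with $D=I$, $\Sigma=I$, degree at most 4, at most two states per subsystem, and matrix entries bounded by $h^2$, with the following property. Every rule of finite range that returns a feasible CLM of radius 1 throughout the family has $J\ge(h^2/17)J_1^*$ on some member.*

*Proof.* For $1\le i\le n$, let subsystem $c_i$ have states $p_i,q_i$, input $u_i$ and measurement $y_i$. For $1\le i<n$, add subsystems with the single states $a_i$ and $b_i$. Join both $a_i$ and $b_i$ to $c_i$ and $c_{i+1}$. Also join $a_i$ to $b_{i-1}$ and $b_{i+1}$ when these exist. Note that $a_i$ and $b_i$ are not adjacent.

Omitting the additive noise, and with $b_0=b_n=0$, let
$$\begin{gathered}p_i[t+1]=b_i[t+1]=0,\qquad q_i[t+1]=h^2p_i[t]+hu_i[t],\\a_i[t+1]=u_i[t]-u_{i+1}[t],\qquad y_i[t]=hp_i[t]+b_{i-1}[t]+b_i[t].\end{gathered}$$
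Here $A^2=0$, $AB=0$ and $CA=0$. The solutions of (3) are therefore
$$\mathbf\Phi_{ux}=\mathbf\Phi_{uy}C,\qquad\mathbf\Phi_{xy}=z^{-1}B\mathbf\Phi_{uy},\qquad\mathbf\Phi_{xx}=I+z^{-1}(A+B\mathbf\Phi_{uy}C),$$
with $\mathbf\Phi_{uy}\in\mathcal{RH}_\infty$ arbitrary.

No two of the $c_i$ are adjacent, so radius 1 forces $\mathbf\Phi_{uy}=\operatorname{diag}(\mathbf f_i)$. The only forbidden entries that can still be nonzero are the entries $(a_i,b_i)$ of $\mathbf\Phi_{xx}$, which equal $z^{-1}(\mathbf f_i-\mathbf f_{i+1})$. Feasibility is thus equivalent to $\mathbf f_1=\dots=\mathbf f_n$.

If all $\mathbf f_i=0$, then $J\ge nh^4$. If all $\mathbf f_i=-1$, the variances of $u_i,q_i,a_i,p_i,b_i$ are at most $h^2+3$, $3h^2+1$, $2h^2+5$, $1$ and $1$, respectively. Hence $J_1^*\le17nh^2$.

Form a second instance by deleting $u_n$ from the equation for $a_{n-1}$. It is feasible, and its constraints are $\mathbf f_1=\dots=\mathbf f_{n-1}=0$. The family consists of both instances for all $n\ge2$.

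Given a rule of range $k$, take $n=k+3$. An edge changes the index by at most one, so the two instances agree within $k$ hops of $c_1$. The rule must return $\mathbf f_1=0$ on the second instance, and hence also on the first. Feasibility on the first instance then forces all $\mathbf f_i=0$, which gives the stated ratio. ∎

In this family one may take $d_0=0$, with $\mathbf\Psi=[I+z^{-1}A;0]$ and $\mathbf\Gamma=[I+z^{-1}A\ \ 0]$, and $\beta$ may be chosen to depend only on $h$. Theorem 7 therefore attains $(1+\varepsilon)J_1^*$ at radius 3, with a range independent of $n$.

## VI. Conclusion

We solved the infinite-horizon localized $\mathcal H_2$ problem with positive definite weights and covariance, for state and output feedback, without a boundary rank condition. For state feedback we found the exact worst-case price of designing from $k$ hops of correlation data, together with a rule that attains it. For output feedback, a bounded local guarantee requires some enlargement of the radius in general, and $2d_0+2$ additional hops suffice. We have not determined the smallest sufficient enlargement.
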